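# A Black-Box Barrier for Near-Uniform Generation of Witnesses Modulo Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained-random testing needs stimuli that are spread evenly over the solutions of a constraint. For Boolean constraints, hashing obtains them from a few calls to a SAT solver, without looking inside the constraint. We show that no black-box method achieves this for real arithmetic. Let the solution set be a union of at most $N$ dyadic intervals of length $2^{-w}$. A query may be any quantifier-free formula of linear, polynomial or exponential real arithmetic, with many copies of the constraint, and the solver chooses which solution to return. For every $\gamma>0$ there is $a>0$ such that, if queries have size $T\le N^a$ and $w$ exceeds a fixed polynomial in $T$ and $\log N$, then near-uniform generation and constant-factor volume estimation both need $\Omega(N^{1/2-\gamma})$ calls. Up to a polynomial, the best black-box generator therefore either enumerates the solutions or bit-blasts them. The bound does not apply to algorithms that inspect the text of the constraint.

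## 1 Introduction

In constrained-random verification, an engineer describes the legal stimuli by a constraint and asks for solutions that are distributed almost evenly. Listing all solutions is usually out of the question. Hashing avoids this for Boolean constraints: a few random side conditions cut the solution space down to a small cell, which a SAT solver can list. The idea goes back to Stockmeyer [16], Jerrum, Valiant and Vazirani [10], and Bellare, Goldreich and Petrank [1]. Chakraborty, Meel and Vardi [6] made it practical with their generator UniWit. These algorithms are *black-box*: they hand the constraint to the solver, combined with side conditions, and never examine it.

Many constraints concern real-valued quantities, and [6] closes by proposing the construction of a uniform generator modulo theories. This raises the following question: *Can a solver for real arithmetic, used as a black box, generate near-uniform witnesses at a cost comparable to the logarithm of their number?*

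Existing methods for real constraints fall into two groups. The first lays a grid over the domain and hashes the bits of the grid coordinates [7]. For relative guarantees, the grid must resolve the solution set. This is a serious obstacle for nonlinear constraints, since $n$ multiplications can produce features of width $2^{-2^n}$. The second group opens up the constraint, by decomposing it into polytopes [15] or deriving differential equations for its slices [12]. What is missing is a hashing scheme that works in the theory's own language, as word-level hashing does for bit-vectors [5].

We prove that no such scheme exists. For a union of at most $N$ intervals of the $w$-bit grid, the optimal black-box cost is
$$\min(N,w)^{\Theta(1)},$$
where cost bounds both the number and the size of the queries. For $N=w=2^n$ this is exponential in $n$. If the floor function is added to the language, the cost drops to a polynomial in $n$.

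The lower bound already holds for one real variable. It allows adaptivity, arbitrary real constants, negated copies of the constraint, unlimited computation between queries, and a solver that also optimizes. Its main ingredient is a random set of size roughly $\sqrt N$ that satisfies short queries about as often as a certain random set of size $N$ does.

The result settles the black-box question only. We do not claim that our hard sets have short defining formulas, and we prove no hardness for algorithms that read the formula.

Section 2 fixes the model. Section 3 reviews the relevant algorithms and earlier lower bounds. Section 4 presents the construction and its analysis. Section 5 derives the lower bounds, and Section 6 concludes.

## 2 Notation and Preliminaries

Logarithms are to base 2.

A *theory* is a structure on $\mathbb R$ whose vocabulary includes $<$, $=$, $+$, all real constants, and multiplication by constants. The *size* of a formula is its number of symbols, a real constant being one symbol. Boolean variables are available through the condition $y=0\lor y=1$.

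A theory is *tame* if there is a constant $\kappa$ such that every subset of $\mathbb R$ defined by an existential formula of size $s\ge2$ is a union of at most $2^{s^\kappa}$ intervals. Single points count as intervals. Linear and polynomial real arithmetic are tame, by the classical bound on the number of connected components of a real variety [13]. They remain tame when $\exp$ is added, by Khovanskii's bound [11]; see [9]. Our lower bounds use no other property of the theory.

A *slot* is an interval $[k2^{-w},(k+1)2^{-w})\subseteq[0,1)$ with $k$ an integer. An *$(N,w)$-set* $S$ is a nonempty union of at most $N$ slots. We write $|S|$ for its number of slots, so its volume is $2^{-w}|S|$.

A *query* is a quantifier-free formula $Q(y_1,\dots,y_k)$ over the theory and one extra unary predicate $P$, interpreted as membership in $S$. The predicate may occur many times, with either polarity, and be applied to arbitrary terms. A *solver* answers "unsat" if $Q$ is unsatisfiable. Otherwise it returns a satisfying assignment of its choice, together with the infimum of $y_1$ over all satisfying assignments.

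A *black-box algorithm* knows $N$ and $w$ and learns about $S$ only through queries. It flips finitely many coins and may compute arbitrary functions of the real numbers it has seen. Its guarantee must hold for every $(N,w)$-set and every solver.

- It is a *$c$-near-uniform generator* if it outputs each slot of $S$ with probability at least $c/|S|$. It may also output a failure symbol. This is the notion of [6], where $c=1/8$.
- It is a *$\rho$-approximate counter*, for $\rho\ge1$, if its output lies in $[|S|/\rho,\ \rho|S|]$ with probability at least $2/3$.

Its *cost* is the larger of its worst-case number of queries and its largest query size.

We use the second moment method in the following form.

**Lemma 1.** *Let $\pi$ be a distribution with finite support $\Omega$, and let $I$ be a finite set. Let $\lambda$ be a measure on $\Omega^I$ of total mass $\mu>0$. Suppose that, for every nonempty $J\subseteq I$, the marginal of $\lambda$ on $\Omega^J$ is pointwise at most $\kappa_J\pi^J$. For each $i\in I$, draw a pool of $n_i$ samples from $\pi$, all independently. Then, with probability at least*
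$$\Big(1+\frac1\mu\sum_{J\neq\emptyset}\frac{\kappa_J}{\prod_{i\in J}n_i}\Big)^{-1},$$
*one can pick one sample from each pool so that the resulting tuple lies in the support of $\lambda$.*

*Proof.* Let $g=\lambda/\pi^I$, and let $g_J\le\kappa_J$ be the density of the marginal on $\Omega^J$. Let $Y$ be the average of $g$ over all ways of picking one sample per pool. Then $\mathsf E[Y]=\mu$.

The fraction of pairs of picks that coincide exactly in the pools of $J$ is at most $\prod_{i\in J}n_i^{-1}$. For such a pair, the expected product of the two values of $g$ is $\mu^2$ if $J=\emptyset$, and $\mathsf E[g_J^2]\le\kappa_J\mu$ otherwise. Now apply $\Pr[Y>0]\ge\mathsf E[Y]^2/\mathsf E[Y^2]$. ∎

## 3 Related Algorithms in Prior Work

We first describe what known methods achieve in this model. The algorithm of Bellare, Goldreich and Petrank, reviewed in [6], has the following black-box form.

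**Theorem 1 ([1]).** *There is an algorithm that, for every nonempty $W\subseteq\{0,1\}^\ell$, outputs each element of $W$ with the same probability and fails with probability at most $0.8$. It accesses $W$ through $\mathrm{poly}(\ell)$ questions. Each asks whether some elements of $W$ and some auxiliary bits satisfy a given Boolean formula of size $\mathrm{poly}(\ell)$.*

This leads to three $\frac18$-near-uniform generators, the third of which needs a richer language.

**Enumeration.** Repeatedly ask for a point of $S$ outside the slots found so far, and then choose among the slots. The cost is $O(N)$.

**Bit-blasting.** Apply Theorem 1 to the strings $z\in\{0,1\}^w$ for which $P(\sum_i z_i2^{-i})$ holds. The cost is $\mathrm{poly}(w)$.

**Fingerprinting, if floor is available.** Choose $p$ at random among the first $100N^2w$ primes. The difference of two slot indices has fewer than $w$ prime factors. Hence, with probability at least $0.99$, the residue
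$$\lfloor2^wx\rfloor-p\lfloor2^wx/p\rfloor$$
distinguishes all slots of $S$. Apply Theorem 1 to the binary expansions of these residues, and then ask for a point of $S$ with the chosen residue. The cost is $\mathrm{poly}(\log N,\log w)$. A theory with floor is, of course, not tame.

Earlier lower bounds concern different models. Stockmeyer [16] and Ron and Tsur [14] study queries that ask whether a hidden set meets a test set from a restricted class, such as intervals. Such a query cannot relate two solutions to each other, which is the main source of power in our model. For SAT oracles with unrestricted side conditions, the lower bound of [4] on approximate counting is nearly logarithmic in the number of variables.

The closest result over the reals is due to Benedikt and Libkin [2], who show that approximate volume is not definable by a fixed first-order query in the usual constraint languages. Here queries are random and adaptive, they may grow polynomially with the number of intervals, and the precision is only polynomial in the query size and $\log N$.

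Two ingredients of our proof are borrowed. The separation of one heavy child from the light children, with a recursion on the logarithm of the number of leaves, is familiar from universal trees of bounded Strahler number [8]. The symmetry argument in Lemma 4 adapts the standard bound on the average sensitivity of narrow DNFs [3].

## 4 The Decoy Construction: Design and Analysis

Four observations guide the construction.

First, a short formula of a tame theory cannot read the low-order digits of a random number. Those digits oscillate more often than the formula can change its truth value.

Second, a formula can read the leading digits of the *difference* of two nearby solutions. A single tiny cluster of random points is therefore easy to sample: fix one point as an origin and hash the differences. A hard set needs many nested levels of clusters.

Third, differences do not change when a cluster is translated, and $\sqrt M$ points have about $M$ differences. One cluster of $\sqrt M$ points can thus imitate $M$ unrelated pairs.

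Fourth, a query with $T$ copies of $P$ involves at most $T$ leaves of the cluster tree. At each vertex, all children but one contain at most half of the involved leaves below it. A path enters such a light child at most $\log T$ times, so we can afford to supply light children generously.

We now make this precise. Fix a power of four $b\ge4$ and a power of two $R\ge16$. A *digit tree* of height $h$ is a finite rooted tree with all leaves at depth $h$, in which every non-root vertex carries an integer *digit* in $[-R,2R)$. Siblings may have equal digits.

Two digit trees are *similar* if some isomorphism between them changes the digits of the children of each vertex $v$ by a common amount $t_v$. A *pattern* is a similarity class, and its *width* is its number of leaves. A tree *contains* a pattern if the subtree spanned by the root and some nonempty set of leaves belongs to that class.

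Let $\mathcal B_h$ be the complete $b$-ary tree of height $h$, with independent digits uniform in $[0,R)$. It has $b^h$ leaves. The following algorithm builds a tree that imitates $M$ independent copies of $\mathcal B_h$ on patterns of width at most $2^j$.

```
Algorithm Decoy(h, j, M):
/* M is a perfect square. All digits are uniform integers.
   All digits and recursive calls are independent. */
1:  if (h = 0 or j = 0)
2:      return a path with h edges and digits in [0, R);
3:  n ← 64·sqrt(bM);  create a root;
4:  add 2 special children, each with a digit in [0, R)
        and subtree Decoy(h−1, j, 16bM);
5:  add pool 1: n children, each with a digit in [−R, 2R)
        and subtree Decoy(h−1, j, 1);
6:  for i = 2, …, b
7:      add pool i: bn children, each with a digit in [−R, 2R)
            and subtree Decoy(h−1, j−1, 1);
8:  return the tree;
```

The shape of the output is deterministic. Only its digits are random.

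**Analysis of Decoy.** We first bound the size of the tree.

**Lemma 2.** $\mathsf{Decoy}(h,j,M)$ *has at most $\sqrt M\,(136\sqrt b)^h\,b^{2j}$ leaves.*

*Proof.* The claim is clear for a path. Otherwise put $U=(136\sqrt b)^{h-1}b^{2j}$ and use induction on $h$. The special children contribute at most $8\sqrt{bM}\,U$ leaves. Pool 1 contributes at most $nU$. The other pools together contribute at most $b^2n\cdot U/b^2=nU$. The total is at most $136\sqrt{bM}\,U$. ∎

The next theorem is the core of the paper. It places no restriction on the complexity of the family of patterns.

**Theorem 2.** *Let $\mathcal F$ be any family of patterns of height $h$ and width at most $2^j$. Let $p$ be the probability that $\mathcal B_h$ contains a member of $\mathcal F$. Then $\mathsf{Decoy}(h,j,M)$ contains a member of $\mathcal F$ with probability at least $\frac12\min(1,Mp)$.*

*Proof.* Assume $p>0$ and use induction on $h$, for all $j$ and $M$ at once. If $h=0$ or $j=0$, the only possible pattern is that of a path, and every tree contains it. So let $h,j\ge1$, and write $y=\min(1,Mp)$.

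*Step 1: replacing the recursive calls.* Suppose a child $v$ of the root has subtree $\mathsf{Decoy}(h-1,j_v,M_v)$. Its *offer* is the set of patterns of width at most $2^{j_v}$ that this subtree contains. Choosing some children, and one offered pattern for each, determines a pattern of height $h$ through the digits of those children. Say that the root *succeeds* if some such choice gives a member of $\mathcal F$. It suffices to bound the probability of success.

Define an *ideal offer* for $v$ as follows. With probability $\frac12$ it is empty. Otherwise it consists of the patterns of width at most $2^{j_v}$ contained in any of $M_v$ independent copies of $\mathcal B_{h-1}$.

Fix the digits of all children and the offers of all children but $v$. Then success is either certain, or equivalent to the offer of $v$ meeting a fixed family $\mathcal F_v$ of patterns of width at most $2^{j_v}$. Let $p_v$ be the probability that $\mathcal B_{h-1}$ contains a member of $\mathcal F_v$. An ideal offer meets $\mathcal F_v$ with probability at most $\frac12\min(1,M_vp_v)$. By induction, the real offer meets it with at least this probability.

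Replacing the offers one at a time therefore never increases the probability of success, and we may assume that all offers are ideal. A pool child is now a sample from the distribution $\pi$ on pairs (digit, tree) in which the digit is uniform in $[-R,2R)$ and the tree is either absent or a copy of $\mathcal B_{h-1}$. Thus
$$\pi(u,X)=\frac{\Pr[\mathcal B_{h-1}=X]}{6R}.\tag{1}$$
The pool sizes are $n_1=n$ and $n_i=bn$ for $i\ge2$. Put $z=12/n<1$ and $\tau=8z$. Since $\sum_i6/n_i\le z$,
$$\sum_{|J|\ge1}\ \prod_{i\in J}\frac6{n_i}\le e^z-1\le2z,\qquad \sum_{|J|\ge2}\ \prod_{i\in J}\frac6{n_i}\le e^z-1-z\le z^2.\tag{2}$$

*Step 2: designating the heavy child.* Write $\mathcal B_h=(u_i,X_i)_{i=1}^b$, where $u_i$ and $X_i$ are the digit and the subtree of the $i$-th child. Call $i$ *valid* if some set of leaves spans a member of $\mathcal F$ and has at most $2^{j-1}$ leaves under every child other than the $i$-th. If $\mathcal B_h$ contains a member of $\mathcal F$, then some index is valid.

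Let $f_i$ be the reciprocal of the number of valid indices if $i$ is valid, and $0$ otherwise. Put $f=f_1$. The sum $\sum_if_i$ is the indicator that $\mathcal B_h$ contains a member of $\mathcal F$. By symmetry,
$$\mathsf E[f]=\frac pb,\qquad \mathsf E[f\mid X_i]\le\frac1{b-1}\quad(i\ge2).\tag{3}$$
The inequality holds because, given $X_i$, the $b-1$ variables $f_k$ with $k\ne i$ have equal expectations and sum to at most 1.

The value of $f$ is unchanged when a common integer is added to $u_1,\dots,u_b$. Moreover, the root succeeds whenever its children supply a translate of a tuple with $f>0$, with position $i$ filled from pool $i$ or by a special child. Indeed, every position then has an offer of sufficient width.

Call a tree $X$ *strong* if $\mathsf E[f\mid X_i=X]>\tau$ for some $i$. Let $f'$ equal $f$ when none of $X_1,\dots,X_b$ is strong, and $0$ otherwise.

*Step 3: the case $\mathsf E[f']\ge p/(2b)$.* Let $\sigma$ be uniform in $[0,R)$ and independent of $\mathcal B_h$. Let $\lambda$ be the law of $(\sigma+u_i,X_i)_{i=1}^b$, weighted by $f'$. Its mass is at least $p/(2b)$.

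Given $\sigma$, the digits are independent, with point probabilities at most $1/R$. By (1), we may take $\kappa_J=6^{|J|}$ in Lemma 1.

For a single coordinate we can do better. Given $\mathcal B_h$, the digit $\sigma+u_i$ still has point probabilities at most $1/R$. Also $\mathsf E[f'\mid X_i]\le\tau$ always. Hence we may take $\kappa_{\{i\}}=6\tau$.

By (2), the sum in Lemma 1 is at most $\tau z+z^2=9z^2$. Since $18bz^2\le1/M$, the pools alone make the root succeed with probability at least
$$\Big(1+\frac{18bz^2}{p}\Big)^{-1}\ge\frac{Mp}{1+Mp}\ge\frac y2.$$

*Step 4: the case $\mathsf E[f']<p/(2b)$.* Let $s$ be the probability that $\mathcal B_{h-1}$ is strong. By (3),
$$\frac p{2b}<\mathsf E[f-f']\le s+(b-1)\cdot\frac s{b-1}=2s.$$
So the copies behind the ideal offer of a given special child include a strong tree with probability at least
$$\tfrac12(1-e^{-16bMs})\ge\tfrac12(1-e^{-4y})\ge0.49y.$$
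At least one of the two special children has a strong tree with probability at least $1-(1-0.49y)^2\ge0.73y$.

Condition on such a child. Let $u\in[0,R)$ be its digit, let $X$ be its strong tree, and choose $i$ with $\mathsf E[f\mid X_i=X]>\tau$. Let $\lambda$ be the law of $(u+u_k-u_i,X_k)_{k\ne i}$ given $X_i=X$, weighted by $f$. Its mass exceeds $\tau$, and its digits lie in $[-R,2R)$. Conditioning on $u_i$ shows that $\kappa_J=6^{|J|}$ is again admissible.

The pools are independent of the special children. By Lemma 1 and (2), they complete the tuple with probability at least $(1+2z/\tau)^{-1}=4/5$. The root therefore succeeds with probability at least $0.73y\cdot\frac45>y/2$. ∎

## 5 Lower Bounds for Generators and Counters

We can now state the main result.

**Theorem 3.** *Fix a tame theory and $0<\gamma<\frac12$. There are constants $a>0$, $K$ and $N_0$ such that the following holds whenever*
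$$N\ge N_0,\qquad 2\le T\le N^a,\qquad w\ge(T\log N)^K.$$
*Consider a black-box algorithm for $(N,w)$-sets that makes at most $q\ge1$ queries, each of size at most $T$.*

1. *If it is a $c$-near-uniform generator, then $q\ge c\,N^{1/2-\gamma}$.*
2. *If it is a $\rho$-approximate counter, then $q\ge N^{1/2-\gamma}/\rho^2$.*

The proof hides one copy of $\mathcal B_h$ among many decoys. We may assume $q\le N$.

**Parameters.** Choose a power of four $b$ with $b^{\gamma/4}\ge136$, and let $a=\gamma/(16\log b)$. Let $h$ be the largest integer with $b^h\le N/2$. Put
$$j=\lceil\log T\rceil,\qquad R=2^{\lfloor w/(h+1)\rfloor},\qquad \mathcal B=\mathcal B_h,\qquad \mathcal D=\mathsf{Decoy}(h,j,1).$$
Let $L$ be the number of leaves of $\mathcal D$. For large $N$ we have $1\le h\le\log N$, and Lemma 2 gives
$$b^h>\frac N{2b},\qquad L\le N^{1/2+\gamma/4}(2T)^{2\log b}\le N^{1/2+\gamma/2}.\tag{4}$$
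By choosing $K$ large, we can make $\log R$ exceed any fixed polynomial in $T\log N$. In particular, we assume $R\ge4N^4$.

**From trees to sets.** To *place* a digit tree, give its root an independent digit uniform in $[R/4,3R/4)$. A leaf $v$ whose path from the root has digits $\theta_0,\dots,\theta_h$ gets the position
$$x_v=\sum_{i=0}^h\theta_iR^{-(i+1)}.\tag{5}$$
This is a multiple of $2^{-w}$ in $[0,1)$, so it is the left endpoint of a slot. We write $[\mathcal B]$ and $[\mathcal D]$ for the unions of the slots of the placed trees. Given all other digits, the slot of a leaf contains any fixed point with probability at most $1/R$.

The next lemma shows that short queries see essentially nothing but patterns. It is the only place where tameness is used.

**Lemma 3.** *Let $S$ be a fixed $(N,w)$-set. Let $\mathcal Q$ be a collection of at most $N$ queries, each of size $O(T)$ and with at most $T$ occurrences of $P$. Suppose all of them are unsatisfiable for $S$. Then*
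$$\Pr\big[\text{some }Q\in\mathcal Q\text{ is satisfiable for }S\cup[\mathcal B]\big]\le2\Pr\big[\text{some }Q\in\mathcal Q\text{ is satisfiable for }S\cup[\mathcal D]\big]+\frac1{4N}.$$

*Proof.* For a root digit $r$, let $\mathcal F_r$ be the family of patterns of height $h$ and width at most $T$ with the following property: some digit tree in the class, placed with root digit $r$ and added to $S$, makes a member of $\mathcal Q$ satisfiable.

Suppose an assignment satisfies $Q\in\mathcal Q$ for $S\cup[\mathcal B]$. Between 1 and $T$ arguments of $P$ then lie in $[\mathcal B]\setminus S$. Keep one leaf for each of them and discard the other leaves. Every atom keeps its truth value, so $\mathcal B$ contains a member of $\mathcal F_r$, where $r$ is its root digit.

Apply Theorem 2 for each $r$ and average. The left side of the lemma is at most twice the probability that $\mathcal D$ contains a member of $\mathcal F_r$ for its own root digit $r$. It remains to show that, except with probability $1/(8N)$, this event makes a member of $\mathcal Q$ satisfiable for $S\cup[\mathcal D]$.

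Fix $Q\in\mathcal Q$ and a nonempty set $\Lambda$ of at most $T$ leaves of $\mathcal D$. Let $\theta\in\mathbb Z^d$, with $d\le T(h+1)$, list the digits of the subtree spanned by $\Lambda$, including the root. Formula (5) also makes sense for real digits, so we can define
$$Z=\Big\{\theta'\in\mathbb R^d:\ Q\text{ is satisfiable for }S\cup\bigcup_{v\in\Lambda}\big[x_v(\theta'),\,x_v(\theta')+2^{-w}\big)\Big\}.$$

Suppose the pattern of $\Lambda$ belongs to $\mathcal F_r$ on account of $Q$. The similar tree that shows this adds an amount $t_v$, with $|t_v|<3R$, to the digits of the children of each internal vertex $v$. By (5), the same leaf positions result from adding $t_v/R$ to the digit of $v$ itself. Hence $\theta\in Z+[-3,3]^d$. We now bound two ways in which $Q$ could still be unsatisfiable for $S\cup[\mathcal D]$.

*(i) The vector $\theta$ lies in $Z+[-3,3]^d$ but not in $Z$.* Put $Z_0=Z$ and $Z_k=Z_{k-1}+[-3,3]e_k$, where $e_k$ is the $k$-th unit vector.

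The real line splits into at most $2N+1$ intervals on which membership in $S$ is constant. Distinguish cases according to the interval that contains each argument of $P$. This writes every $Z_k$ as a union of at most $(2N+1)^T$ sets, each defined by an existential formula of size $(Th)^{O(1)}$ without $P$. By tameness, $Z_k$ meets every axis-parallel line in at most
$$E=(2N+1)^T\,2^{(Th)^{O(1)}}$$
intervals. On a line parallel to $e_k$, the set $Z_k\setminus Z_{k-1}$ therefore contains at most $8E$ points whose $k$-th coordinate is an integer. The coordinates of $\theta$ are independent, with point probabilities at most $2/R$. Summing over $k$, event (i) has probability at most $16dE/R$.

*(ii) The vector $\theta$ lies in $Z$, but the remaining leaves make $Q$ unsatisfiable.* Given $\theta\in Z$, fix a satisfying assignment. It stays satisfying unless the slot of a leaf outside $\Lambda$ contains one of its at most $T$ arguments of $P$. This has probability at most $TN/R$.

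There are at most $N(N+1)^T$ pairs $(Q,\Lambda)$. The total probability of (i) and (ii) is thus at most $2^{(T\log N)^{O(1)}}/R$, which is below $1/(8N)$ for large $K$. ∎

**The hard instances.** Let $m\ge1$ be an integer with $mL\le b^h$. Let $\mathcal D_1,\dots,\mathcal D_m$ be independent placed copies of $\mathcal D$, independent also of $\mathcal B$. Define the $(N,w)$-sets
$$S_0=[\mathcal D_1]\cup\dots\cup[\mathcal D_m],\qquad S_1=S_0\cup[\mathcal B].$$

We must also specify the solvers. A *profile* of a query gives, for each occurrence of $P$, a truth value and a region. A region is either a slot or the complement of $[0,1)$. An assignment *fits* the profile if the arguments lie in the named regions and the query is true under the named truth values. The profile is *consistent* with $S$ if those truth values describe $S$ correctly. The satisfying assignments for $S$ are exactly those that fit a consistent profile.

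For each query, consider the finitely many profiles that some assignment fits. Order them by the infimum of $y_1$ over their fitting assignments, breaking ties arbitrarily, and fix one fitting assignment for each. These choices do not depend on $S$. The *canonical solver* for $S$ selects the first profile consistent with $S$ and returns its assignment and its infimum. If there is none, it answers "unsat".

For $S_0$ we use the canonical solver. For $S_1$ we use the solver that gives the canonical answer for $S_0$ whenever that answer is correct for $S_1$, and the canonical answer for $S_1$ otherwise.

**Lemma 4.** *Run the algorithm on $S_0$ and on $S_1$ with the same coins. The two runs differ with probability at most $3qT/m$.*

*Proof.* Fix the coins. A run with the canonical solver *touches* the slots named in its selected profiles. There are at most $qT$ of them. Each answer also *refutes* at most one formula: the query $Q$ if the answer is "unsat", and $Q\land(y_1<t)$ if the answer has a finite infimum $t$. Let $\mathcal Q$ be the collection of formulas refuted in the run on $S_0$.

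Take one more independent decoy $\mathcal D_0$, and put $S_+=S_0\cup[\mathcal D_0]$. The probability that $[\mathcal D_0]$ contains a slot touched by the run on $S_0$ is at most $qTN/R\le1/(4N)$. Suppose it contains none. Then every profile selected in that run is also consistent with $S_+$.

Suppose in addition that a member of $\mathcal Q$ is satisfiable for $S_+$. The canonical runs on $S_0$ and $S_+$ must then make different selections at some query. At the first such query, the run on $S_+$ selects a profile, while the run on $S_0$ selects a later one or none. The profile selected for $S_+$ is therefore inconsistent with $S_0$. So the run on $S_+$ touches a slot that belongs to $[\mathcal D_0]$ and to no other decoy.

At most $qT$ of the $m+1$ decoys can be the sole owner of a slot touched by the run on $S_+$. This run depends only on the union of the decoys. By symmetry, $\mathcal D_0$ is such an owner with probability at most $qT/(m+1)$. Thus
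$$\Pr[\text{some }Q\in\mathcal Q\text{ is satisfiable for }S_+]\le\frac{qT}m+\frac1{4N}.$$

Apply Lemma 3 for each value of $S_0$ and average. A member of $\mathcal Q$ is satisfiable for $S_1$ with probability at most $2qT/m+3/(4N)$. Also, $[\mathcal B]$ contains a slot touched by the run on $S_0$ with probability at most $1/(4N)$. If neither happens, every answer in the run on $S_0$ is correct for $S_1$, and the runs coincide. Finally, $2qT/m+1/N\le3qT/m$ because $m\le N$. ∎

*Proof of Theorem 3.* With probability at least $1-N^2/R\ge0.9$, the leaves of $\mathcal B$ occupy $b^h$ distinct slots.

For part 1, take $m=\lfloor b^h/L\rfloor$. By (4), $m\ge N^{1/2-\gamma/2}/(4b)$. When its slots are distinct, $[\mathcal B]$ makes up at least half of $S_1$. A $c$-near-uniform generator run on $S_1$ therefore outputs a slot of $[\mathcal B]$ with probability at least $0.45c$.

On the other hand, its output on $S_0$ is independent of $\mathcal B$, and so lies in $[\mathcal B]$ with probability at most $N/R\le1/m$. Lemma 4 gives $0.45c\le4qT/m$. Since $T\le N^{\gamma/4}$, for large $N$ we obtain
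$$q\ge\frac{cm}{9T}\ge cN^{1/2-\gamma}.$$

For part 2, suppose $q\rho^2<N^{1/2-\gamma}$ and take $m=30qT$. By (4), for large $N$,
$$\rho^2mL<30N^{1-\gamma/4}<b^h,$$
so this value of $m$ is allowed. With probability at least $0.8$, the two runs coincide and the slots of $\mathcal B$ are distinct. In that case $\rho|S_0|<|S_1|/\rho$, and one of the two runs is wrong. But both runs are right with probability at least $1/3$, a contradiction. ∎

Together with Section 3, this determines the black-box cost up to a polynomial.

**Corollary 1.** *In every tame theory, the least cost of a $\frac18$-near-uniform black-box generator for $(N,w)$-sets is $\min(N,w)^{\Theta(1)}$, as $\min(N,w)\to\infty$.*

*Proof.* Enumeration and bit-blasting give the upper bound. For the lower bound, put $N'=\min(N,w)$. The generator also works for $(N',w)$-sets. Apply Theorem 3 with $\gamma=\frac14$ and $T=\lfloor (N')^{a'}\rfloor$, where $a'=\min(a,1/(2K))$. The condition $w\ge(T\log N')^K$ holds for large $N'$. Hence either some query has size above $T$, or the generator makes at least $(N')^{1/4}/8$ queries. ∎

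## 6 Concluding Remarks

We showed that the black-box reduction from near-uniform generation to satisfiability does not carry over from propositional logic to tame theories of real arithmetic. This remains true when the solver can optimize. Up to a polynomial, a generator must pay either for every solution or for every bit of precision. To do better, it must inspect the constraint, use a non-tame operation such as floor, ask queries with universal quantifiers, or rely on how a particular solver selects its models.

Our exponents are small, and we have not tried to optimize them. The result therefore says little about instances of practical size. We do not know whether $N^{1/2-\gamma}$ in Theorem 3 can be raised to $N^{1-\gamma}$. It also remains open whether an algorithm that reads a nonlinear constraint can generate near-uniform witnesses in polynomial time with only a quantifier-free solver.
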